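\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath, amsfonts}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\proofname}{\bf Proof}
\newcommand{\law}{\mathop{\mathrm{Law}}\nolimits}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}

\begin{document}

\title[Independence of maximal non-overlapping $k$-spacings]{On the threshold for independence of the maximal non-overlapping uniform $k$-spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$-spacings of a uniform sample of size $n$ split into $k$ classes of non-overlapping intervals. For $2\le k=o(n)$, we show that the total variation distance between the joint law of the $k$ class maxima and the product of its marginals is $2\Phi\bigl(\sqrt{k^3\log k}/(2\log n)\bigr)-1+o(1)$, where $\Phi$ is the standard normal distribution function. In this range, the asymptotic independence observed by Mijatovi\'c and Vysotsky for $k=2$ therefore holds in total variation exactly when $k=o\bigl((\log n)^{2/3}(\log\log n)^{-1/3}\bigr)$, although the joint distribution function factorises asymptotically for all $k=o(\log n)$.
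\end{abstract}

\maketitle

\section{Introduction and the main result}

Sums of $k$ consecutive spacings of a uniform sample, or $k$-spacings, arise in coverage problems and in goodness-of-fit testing; see~\cite{Pyke} for background. The almost sure behaviour of the largest one was described in~\cite{DD} for $k\le c\log n$. For fixed $k$ it has a Gumbel limit: see~\cite{DK,MV} and also~\cite{ABM}, where this fact is traced back to Holst. Poisson approximations for maxima of moving sums over long windows are given in~\cite{FS}.

Mijatovi\'c and Vysotsky~\cite{MV} explain the Gumbel limit for $k=2$ by a finer property. The largest $2$-spacing with an odd index and the largest one with an even index are asymptotically independent, even though the two families cover essentially the same interval. They remark that this does not seem to follow easily from the theorem of~\cite{Watson}, on which their proof rests. In this note we find exactly how far this independence extends as $k$ grows. We know of no earlier result on the joint law of such maxima for growing $k$.

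Let $U_{1:n}\le\dots\le U_{n:n}$ be the order statistics of $n$ independent uniform points of $[0,1]$, with $U_{0:n}:=0$ and $U_{(n+1):n}:=1$. For $k=k_n\ge2$ put
$$
D_i:=U_{(i+k-1):n}-U_{(i-1):n},\quad 1\le i\le n+2-k,\qquad M_j:=\max_{i\equiv j \ (\mathrm{mod}\ k)}D_i,\quad 1\le j\le k.
$$
Thus $M_j$ is the largest gap that remains if we keep every $k$th point, starting from $U_{(j-1):n}$. The maximal $k$-spacing is the largest coordinate of $\mathbf M:=(M_1,\dots,M_k)$. With $\dtv(P,Q):=\sup_B|P(B)-Q(B)|$, define
$$
\Delta_n:=\dtv\bigl(\law(\mathbf M),\ \law(M_1)\otimes\dots\otimes\law(M_k)\bigr),\qquad \sigma_n:=\frac{\sqrt{k^3\log k}}{\log n},
$$
and let $\Phi$ be the standard normal distribution function.

\begin{theo}\label{thm}
For any integer sequence $2\le k=o(n)$,
$$
\Delta_n=2\Phi(\sigma_n/2)-1+o(1)\qquad\text{as } n\to\infty .
$$
\end{theo}

For example, $k\sim c\,(\log n)^{2/3}(\log\log n)^{-1/3}$ gives $\Delta_n\to2\Phi(\sqrt{c^3/6})-1$. The threshold cannot be moved by choosing other marginals. Let $\Delta_n^*$ be the infimum of $\P(\mathbf M\ne\mathbf M')$ over all couplings of $\mathbf M$ with a vector $\mathbf M'$ that has independent coordinates.

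\begin{cor}\label{cor}
Let $2\le k=o(n)$. Then $\Delta^*_n\to0$ if and only if
$$k=o\bigl((\log n)^{2/3}(\log\log n)^{-1/3}\bigr).$$
If $\sigma_n\to\infty$ and $k=o(\log n)$, then $\Delta_n^*\to1$.
\end{cor}

Distribution functions do not detect this transition. The ``if'' part of the next statement is a routine use of the Chen--Stein method, applied to spacings in~\cite{DK}; we include it for comparison.

\begin{prop}\label{prop}
Let $2\le k=o(n)$. Then
$$
\sup_{a\in\R^k}\Bigl|\P(M_1\le a_1,\dots,M_k\le a_k)-\prod_{j=1}^k\P(M_j\le a_j)\Bigr|\to0
$$
if and only if $k=o(\log n)$.
\end{prop}

So for $k=\lfloor(\log n)^{3/4}\rfloor$, say, the distribution function of $\mathbf M$ factorises with a uniformly vanishing error, while its law is asymptotically singular to every product law.

Here is an informal explanation of the threshold. Put $\eps:=k/\log n$. The maxima $M_j$ and $M_{j+1}$ are attained at adjacent indices with probability of order $\eps$. An argument that rules out all such coincidences needs $k\eps\to0$, and thus stops at $k\approx\sqrt{\log n}$. But the values of the maxima reveal little about where they are attained. Transform $M_j$ decreasingly into a standard exponential variable $V_j$. Then the main fluctuating term in the log-likelihood ratio against independence is $\sum_j\eps/\max(V_j,V_{j+1})$. Its summands just fail to be square integrable, and truncation gives the variance $\eps^2k\log k=\sigma_n^2$.

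A score with logarithmically divergent variance is familiar from the test of independence for bivariate extremes in~\cite{Tawn}. Splitting the density of a vector of maxima according to which of them occur together is also a known device~\cite{ST}, and convergence of multivariate maxima in total variation was studied in fixed dimension in~\cite{FPR}. In our setting the dimension grows, and the number of coincidences is unbounded. We avoid computing the density. A lower bound for it turns out to have total mass tending to one, and so it is asymptotically exact.

\section{Proofs}

We use three known results.
\begin{itemize}
\item[(H)] Harris's inequality, see~\cite{EPW}: if events $B_1,\dots,B_r$ are decreasing in each of a family of independent random variables, then $\P(\bigcap B_i)\ge\prod\P(B_i)$.
\item[(N)] \cite[Theorem~2.6]{CS}: if $(\xi_j)$ is a centred $1$-dependent sequence whose sum has variance $1$, then the distribution function of the sum differs from $\Phi$ by at most $C\sum\E|\xi_j|^3$, where $C$ is an absolute constant.
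\item[(P)] \cite[Theorem~1]{AGG}: if each event $B_i$ is independent of the family $(B_\ell)_{|\ell-i|\ge k}$, then
$$\Bigl|\P\bigl(\textstyle\bigcap B_i^c\bigr)-e^{-\sum\P(B_i)}\Bigr|\le\displaystyle\sum_{|\ell-i|<k}\P(B_i)\P(B_\ell)+\sum_{0<|\ell-i|<k}\P(B_i\cap B_\ell).$$
\end{itemize}

Let $X_\ell$, $\ell\in\Z$, be i.i.d.\ standard exponential variables, and put $Y_i:=X_i+\dots+X_{i+k-1}$ and $S:=X_1+\dots+X_{n+1}$. We may take $D_i=Y_i/S$, and then $(D_i)$ is independent of $S$~\cite[Sec.~4.1]{Pyke}. We call $Y_i$ a \emph{window}, the residue of $i$ modulo $k$ its \emph{class}, and the largest window of a class its \emph{winner}. Windows of one class are i.i.d. Each class has $N$ or $N+1$ windows, where $N:=\lfloor(n+2-k)/k\rfloor$. Put
$$
A_j:=\max_{0\le t<N}Y_{j+tk},\qquad \mathbf A:=(A_1,\dots,A_k),\qquad L:=\log n,\qquad\eps:=k/L .
$$
Denote by $f$, $F$ and $\bar F=1-F$ the density, the distribution function and the tail of $Y_1$. Since $\bar F(x)/f(x)=\int_0^\infty(1+t/x)^{k-1}e^{-t}dt$, the hazard rate $h:=f/\bar F$ satisfies
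\begin{equation}\label{haz}
1-k/x\le h(x)\le1 .
\end{equation}

By passing to subsequences, it suffices to treat two cases: $\eps\to0$, and $\eps$ bounded away from zero. \emph{We assume that $\eps\to0$ until the last part of this section}, and that $n$ is large.

\begin{lem}\label{l1}
There are constants $s_n>0$ such that $\dtv(\law(s_n\mathbf M),\law(\mathbf A))=O(n^{-1/4})$.
\end{lem}

\begin{proof}
As $\P(\mathbf M\ne\mathbf A/S)\le k/(N+1)$, we may replace $\mathbf M$ by $\mathbf A/S$. Then the law of $\mathbf A$ given $S=s$ is that of $s\mathbf M$. Moreover,
$$\E\,\dtv\bigl(\law(\mathbf A\,|\,S),\law(\mathbf A)\bigr)=\E\,\dtv\bigl(\law(S\,|\,\mathbf A),\law(S)\bigr),$$
so it is enough to show that the right-hand side is $O(n^{-1/4})$.

Let $\mathcal B\subset\{1,\dots,n+1\}$ be the set of indices of the summands of the $k$ winners, so that $|\mathcal B|\le k^2$. Put $S_0:=S-\sum_{\ell\in\mathcal B}X_\ell$. Let $\mathcal F$ be generated by the positions of the winners, by $X_\ell$ for $\ell\in\mathcal B$, and by $X_\ell/S_0$ for the other $\ell\in\{1,\dots,n+1\}$. Both $\mathbf A$ and $S-S_0$ are $\mathcal F$-measurable. Increasing $S_0$ with these data fixed leaves the winners unchanged and can only increase the other windows. Hence, given $\mathcal F$, the variable $S_0$ has the gamma law of shape $n+1-|\mathcal B|$ conditioned to lie below the $\mathcal F$-measurable value $S_0^*\in(0,\infty]$ at which some winner is overtaken.

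Put $\tau:=n^{-1/3}$. If each winner exceeds $1+\tau$ times the second largest window $Y'$ of its class, then $S_0^*\ge(1+\tau)S_0$. Since $h\le1$, this fails for a given class with probability at most $\tau\E Y'\le\tau k(L+2)$. Also, $\max_{1\le \ell\le n+1}X_\ell\le3L$ and $S_0\ge n-n^{3/5}$ with probability $1-O(1/n)$. Thus the $\mathcal F$-measurable event
$$\{S_0^*\ge n+n^{3/5},\ S-S_0\le3L^3\}$$
has probability $1-O(L^3n^{-1/3})$. On this event the conditioning removes mass $O(1/n)$. A shift by $t$ moves a gamma law of shape $n(1+o(1))$ by $O(t/\sqrt n)$ in total variation, because its density is unimodal with maximum $O(n^{-1/2})$. Raising the shape by $|\mathcal B|$ is a random shift of mean $|\mathcal B|$. So on this event $\dtv(\law(S\,|\,\mathcal F),\law(S))=O(L^3/\sqrt n)$, and the claim follows.
\end{proof}

Our statements are invariant under scaling, and the errors in the $k$ marginals add up to $O(kn^{-1/4})=o(1)$. We may therefore work with $\mathbf A$ in place of $\mathbf M$.

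\medskip
We next estimate the dependence between two windows. Let $g$ be the density of $(Y_1,Y_2)$. For $1\le r<k$ put
\begin{gather*}
u(x):=N\bar F(x),\qquad w(x,y):=\frac{g(x,y)}{Nf(x)f(y)},\\
q_r(x,y):=\P(Y_{1+r}>y\,|\,Y_1=x),\qquad\gamma_r(x,y):=N\P(Y_1>x,Y_{1+r}>y).
\end{gather*}
Note that $(Y_1,Y_{1+r})$ is exchangeable, so $w$ and $\gamma_r$ are symmetric. By~\eqref{haz},
\begin{equation}\label{ratio}
u(x)/u(y)\ge e^{3(y-x)/4},\qquad L/2\le x\le y .
\end{equation}

\begin{lem}\label{l2}
For $x,y\ge L/2$ and $1\le r<k$,
\begin{align}
q_r(x,y)&\le(11\eps)^r\bigl(1+(u(y)/u(x))^{1/3}\bigr),\label{qb}\\
\gamma_r(x,y)&\le2(11\eps)^r(u(x)+u(y)).\label{gb}
\end{align}
Furthermore, $w(x,y)=\eps\rho(x,y)/\max(u(x),u(y))$, where $\rho$ is symmetric, $0\le\rho\le3$, and
\begin{equation}\label{rho}
\rho(x,y)=\frac{(k-1)L}{k\,y\,h(x)}\Bigl(\frac xy\Bigr)^{k-2}\int_0^x\Bigl(1-\frac tx\Bigr)^{k-2}e^{-t}dt,\qquad x\le y .
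\end{equation}
\end{lem}

\begin{proof}
As in~\cite{MV}, given $Y_1=x$ we have $Y_{1+r}=x-x\beta+Z$, where $\beta$ and $Z$ are independent, $\beta$ has the beta law with parameters $r$ and $k-r$, and $Z$ has the gamma law of shape $r$. The density of $\beta$ is at most $k^rt^{r-1}/(r-1)!$. Hence
$$
q_r(x,y)\le e^{(x-y)/4}\,\E e^{-x\beta/4}\,\E e^{Z/4}\le e^{(x-y)/4}(4k/x)^r(4/3)^r,
$$
and~\eqref{qb} follows from~\eqref{ratio}. Integrating~\eqref{qb} in the first argument gives
$$\gamma_r(x,y)\le(11\eps)^r\bigl(u(x)+\tfrac32u(x)^{2/3}u(y)^{1/3}\bigr),$$
which implies~\eqref{gb}. Finally, conditioning on $X_2+\dots+X_k$ gives
$$g(x,y)=e^{-x-y}\int_0^x\frac{s^{k-2}}{(k-2)!}\,e^{s}ds,\qquad x\le y.$$
The substitution $s=x-t$ and the identity $Nf(x)=h(x)u(x)$ yield~\eqref{rho}. By~\eqref{haz}, $\rho\le2/(1-2\eps)\le3$.
\end{proof}

Let $a_1,\dots,a_k$ be independent with distribution function $F^N$ under a probability $\Pt$. Below, $\|\cdot\|_2$ and $o_P(1)$ refer to $\Pt$. Put
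$$V_j:=u(a_j),\qquad W_j:=w(a_j,a_{j+1}).$$
The density of $V_j$ is $(1-v/N)^{N-1}\le e^{-v/2}$ on $[0,N]$, so $\Et V_j^p=O(1)$ for each $p>-1$. Since $\bar F(x)\ge e^{-x}$, we have $\Pt(a_j<L/2)\le\exp(-N/\sqrt n)$. Together with the trivial bounds $q_r\le1$ and $\gamma_1\le N$, Lemma~\ref{l2} then gives
\begin{equation}\label{mom}
\|q_1(a_1,a_2)\|_2+\|\gamma_1(a_1,a_2)\|_2=O(\eps),\qquad\sum_{2\le r<k}\|q_r(a_1,a_2)\|_2=O(\eps^2).
\end{equation}
Using $\max(v,v')\ge v^{2/3}v'^{\,1/3}$, we also get
\begin{equation}\label{ww}
\Et\bigl[W_jW_{j+1};\ a_j,a_{j+1},a_{j+2}\ge L/2\bigr]\le9\eps^2(\Et V_1^{-2/3})^3=O(\eps^2).
\end{equation}

For $J\subset\{1,\dots,k\}$ let $P_J$ and $Q_J$ be the laws of $(A_j)_{j\in J}$ and $(a_j)_{j\in J}$. Thus $Q_J$ is the product of the marginals of $P_J$. Let $\Lambda_J$ be the density with respect to $Q_J$ of the absolutely continuous part of $P_J$, evaluated at $(a_j)_{j\in J}$. The following bound is the main step.

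\begin{lem}\label{l3}
Let $J':=\{j\in J:j+1\in J\}$. If $|J|\eps^2\to0$, then
$$
\log\Lambda_J\ge\sum_{j\in J'}\bigl(\log(1+W_j)-\Et W_j\bigr)-o_P(1).
$$
\end{lem}

\begin{proof}
In this proof set $a_j:=\infty$ for $j\in\{1,\dots,k\}\setminus J$, and extend $(a_j)$ to $\Z$ with period $k$. Regarding $(a_j)$ as fixed, define
\begin{align*}
H&:=\P(Y_i\le a_i\text{ for }1\le i\le Nk),\\
\pi_j&:=\P(Y_{j+r}\le a_{j+r}\text{ for }0<|r|<k\mid Y_j=a_j),\qquad j\in J,\\
\pi_j'&:=\P(Y_{j+r}\le a_{j+r}\text{ for }-k<r\le k,\ r\ne0,1\mid Y_j=a_j,\,Y_{j+1}=a_{j+1}),\qquad j\in J'.
\end{align*}

\emph{Step 1: a sum over matchings.} Call $\mathcal D\subset J'$ a matching if it contains no two consecutive integers. A matching splits $J$ into \emph{groups}: the pairs $\{j,j+1\}$ with $j\in\mathcal D$, and singletons. Assign to each group a number $t\in\{1,\dots,N-2\}$, so that any two of these numbers differ by at least $4$. For each $j$ in the group, choose the window $Y_{j+tk}$. If there are $\nu\le k$ groups, the number of assignments is at least $(N-7k)^\nu\ge(1-7k^2/N)N^\nu$. The events that the chosen windows are the winners are a.s.\ disjoint for different matchings and assignments.

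Fix one such event, and condition on the summands of the chosen windows. The requirement that $Y_i\le a_i$ for all other $1\le i\le Nk$ is an intersection of events that are decreasing in the remaining $X_\ell$. There is one event for each group, concerning the windows that overlap it, and one for the windows that overlap no group. The last event has probability at least $H$. The events of different groups involve disjoint sets of the $X_\ell$. Apply (H), and then average over the summands of the chosen windows given their values. This shows that the contribution to the density of $P_J$ is at least
$$
H\prod_{\text{singletons }j}f(a_j)\pi_j\ \prod_{j\in\mathcal D}g(a_j,a_{j+1})\pi_j' .
$$
Sum these contributions, divide by the density $\prod_{j\in J}Nf(a_j)F^{N-1}(a_j)$ of $Q_J$, and use $\pi_j\le1$. We obtain
\begin{equation}\label{key}
\Lambda_J\ge\Bigl(1-\frac{7k^2}N\Bigr)\cdot\frac{H}{\prod_{j\in J}F^{N-1}(a_j)}\cdot\prod_{j\in J}\pi_j\cdot\sum_{\mathcal D}\prod_{j\in\mathcal D}W_j\pi_j' .
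\end{equation}
The first factor tends to $1$. We bound the other three under $\Pt$.

\emph{Step 2: the second factor.} Put $p:=\sum_{j\in J}\bar F(a_j)$. Removing from each event $\{Y_{j+1}>a_{j+1}\}$ its intersection with the previous one, as in~\cite{Hunter}, we get
$$
\P\Bigl(\bigcup_{j\in J}\{Y_j>a_j\}\Bigr)\le p':=p-\frac1N\sum_{j\in J'}\gamma_1(a_j,a_{j+1}).
$$
If $p\le1/2$, then (H) gives $\log H\ge N\log(1-p')\ge-Np'-Np^2$. Also, $\sum_{j\in J}\log F(a_j)\le-p$. Since $\Et p=|J|/(N+1)$, both $p$ and $Np^2$ are $o_P(1)$. So the logarithm of the second factor is at least
$$\sum_{j\in J'}\gamma_1(a_j,a_{j+1})-o_P(1).$$

\emph{Step 3: the third factor.} We have $1-\pi_j\le\theta_j:=\sum_{0<|r|<k}q_{|r|}(a_j,a_{j+r})$, where each $a_{j+r}$ is either infinite or independent of $a_j$. By~\eqref{mom}, $\sum_{j\in J}\theta_j^2=o_P(1)$, and hence $\sum_{j\in J}\log\pi_j\ge-\sum_{j\in J}\theta_j-o_P(1)$. The terms with $|r|\ge2$ have total expectation $O(|J|\eps^2)$. The two possible terms with $(j,r)=(k,1)$ or $(1,-1)$ have expectation $O(\eps)$. Therefore
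$$
\sum_{j\in J}\log\pi_j\ge-\sum_{j\in J'}\bigl(q_1(a_j,a_{j+1})+q_1(a_{j+1},a_j)\bigr)-o_P(1).
$$

\emph{Step 4: the fourth factor.} For any function $\psi\ge0$,
\begin{equation}\label{tilt}
\Et\bigl[W_1\psi(a_1,a_2)\bigr]=N\,\E\bigl[F^{N-1}(Y_1)F^{N-1}(Y_2)\psi(Y_1,Y_2)\bigr]
\end{equation}
when $a_1,a_2$ are independent with distribution function $F^N$. Bound $1-\pi_j'$ by the sum over $r$ of the conditional probabilities of $Y_{j+r}>a_{j+r}$. Multiply by $W_j$, apply~\eqref{tilt}, and drop the factor $F^{N-1}(Y_2)$. For $2\le r<k$, the variable $a_{j+r}$ is infinite or independent of $(a_j,a_{j+1})$, so the term has expectation at most $\Et q_r(a_1,a_2)$. For $r=k$ we have $a_{j+k}=a_j$, and the bound is $N\E[F^{N-1}(Y_1)\bar F(Y_1)]=1/(N+1)$. The terms with $r<0$ are treated in the same way after reversing the order of the $X_\ell$. Thus $z_j:=W_j\pi_j'$ satisfies $\Et(W_j-z_j)=O(\eps^2)$ by~\eqref{mom}.

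If each $j\in J'$ is selected independently with probability $z_j/(1+z_j)$, the chance of obtaining a matching is $\sum_{\mathcal D}\prod_{j\in\mathcal D}z_j\big/\prod_{j\in J'}(1+z_j)$. By the union bound and~\eqref{ww}, this is at least $1-\sum_{j,j+1\in J'}W_jW_{j+1}=1-o_P(1)$. As $\log(1+z_j)\ge\log(1+W_j)-(W_j-z_j)$, the logarithm of the fourth factor is at least
$$\sum_{j\in J'}\log(1+W_j)-o_P(1).$$

\emph{Step 5: centring.} We have shown that $\log\Lambda_J\ge\sum_{j\in J'}(\log(1+W_j)-T_j)-o_P(1)$, where
$$T_j:=q_1(a_j,a_{j+1})+q_1(a_{j+1},a_j)-\gamma_1(a_j,a_{j+1}).$$
The $T_j$ are $1$-dependent and $\|T_j\|_2=O(\eps)$, so $\sum_{j\in J'}(T_j-\Et T_j)=o_P(1)$. For $j\in J'$, Fubini's theorem gives
\begin{align*}
\Et W_j&=N\E[F^{N-1}(Y_1)F^{N-1}(Y_2)],\\
\Et q_1(a_j,a_{j+1})&=N\E[F^{N-1}(Y_1)F^{N}(Y_2)],\\
\Et\gamma_1(a_j,a_{j+1})&=N\E[F^{N}(Y_1)F^{N}(Y_2)].
\end{align*}
Consecutive lines differ by at most $N\E[F^{N-1}(Y_1)\bar F(Y_1)]=1/(N+1)$. Hence $\Et T_j=\Et W_j+O(1/N)$, and the lemma follows.
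\end{proof}

\begin{lem}\label{l4}
Let $2\le m=m_n\le k$ and $\eps^2m\log m\to\sigma^2<\infty$. Then $m\eps^2\to0$ and, under $\Pt$,
$$
\sum_{j<m}(W_j-\Et W_j)\stackrel{d}{\longrightarrow}\mathcal N(0,\sigma^2),\qquad\sum_{j<m}W_j^2=\sigma^2+o_P(1).
$$
\end{lem}

\begin{proof}
Put $\eta:=\eps\sqrt m$. It tends to zero because $\eps\to0$ and $\eta^2\log m$ is bounded. Put $\delta:=\sqrt{\eta/m}$ and $R_j:=\max(V_j,V_{j+1})$. The density of $R_j$ is at most $2v$, and it equals $2v+O(v^2)$ on $[0,1]$. So
\begin{equation}\label{log}
\Et[R_1^{-2};R_1>\delta]=\log(m/\eta)+O(1).
\end{equation}
Let $\widehat W_j:=W_j$ if $R_j>\delta$ and $a_j,a_{j+1}\ge L/2$, and let $\widehat W_j:=0$ otherwise. By Lemma~\ref{l2}, $\widehat W_j\le3\eps/\delta=3\sqrt\eta$ and $\Et\widehat W_j=O(\eps)$. The probability that $\widehat W_j\ne W_j$ for some $j<m$ is at most $m\delta^2+o(1)=o(1)$. By Lemma~\ref{l2} and~\eqref{tilt},
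$$m\,\Et(W_1-\widehat W_1)\le6m\eps\delta+mNF^{N-1}(L/2)=6\eta^{3/2}+o(1).$$
Hence it suffices to prove both limits for the $\widehat W_j$.

We claim that $(m-1)\Et\widehat W_1^2\to\sigma^2$. For $\sigma=0$ this follows from~\eqref{log} and $\rho\le3$. If $\sigma>0$, then $m\to\infty$ and $k\to\infty$. Consider the event
$$\mathcal G:=\{\delta<R_1<1,\ \min(V_1,V_2)\ge\eps R_1\},$$
and put $x:=\min(a_1,a_2)$, $y:=\max(a_1,a_2)$. On $\mathcal G$ we have $1/L\le\delta<u(x)<1$. Since $e^{-x}\le\bar F(x)\le\tau^{-k}e^{-(1-\tau)x}$ for every $\tau\in(0,1)$, it follows that $x\sim L$ uniformly on $\mathcal G$. By~\eqref{ratio}, $y-x\le\frac43\log(1/\eps)$. Thus $y\sim L$ and $(x/y)^{k-2}=1-O(\eps\log(1/\eps))$. The integral in~\eqref{rho} lies between $1-e^{-x}-k/x$ and $1$, so $\rho(a_1,a_2)\to1$ uniformly on $\mathcal G$. The complement of $\mathcal G$ contributes at most $1+2\eps\log(1/\delta)$ to~\eqref{log}. Consequently
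$$m\,\Et\widehat W_1^2=(1+o(1))\,\eta^2\log(m/\eta)+O(\eta^2)\to\sigma^2,$$
as claimed.

The $\widehat W_j$ are $1$-dependent, and by~\eqref{ww} the covariances of neighbours are $O(\eps^2)$. So the variance of $\sum_{j<m}\widehat W_j$ tends to $\sigma^2$. The sum of the third absolute centred moments is $O(\sqrt\eta)$. The first limit now follows from (N), or from Chebyshev's inequality if $\sigma=0$. The second holds because the variance of $\sum_{j<m}\widehat W_j^2$ is at most $3m\Et\widehat W_1^4=O(\eta)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm} when $\eps\to0$]
Let $m$ be as in Lemma~\ref{l4}, and let $J=\{1,\dots,m\}$. By Lemmas~\ref{l3} and~\ref{l4} and the inequality $\log(1+w)\ge w-w^2/2$, there are random variables $0\le\Lambda'\le\Lambda_J$ such that
$$\Lambda'\stackrel{d}{\longrightarrow}\xi:=e^{\sigma Z-\sigma^2/2},\qquad Z\sim\mathcal N(0,1).$$
Fatou's lemma gives $\liminf\Et\Lambda'\ge\E\xi=1$, while $\Et\Lambda_J\le1$. Hence $\Et(\Lambda_J-\Lambda')\to0$, and
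\begin{equation}\label{tv}
\dtv(P_J,Q_J)=\Et(1-\Lambda_J)_+\to\E(1-\xi)_+=2\Phi(\sigma/2)-1 .
\end{equation}

We may assume that $\sigma_n^2=\eps^2k\log k$ has a limit in $[0,\infty]$. If it is finite, take $m=k$. If it is infinite, then for any fixed $\sigma>0$ we can choose $m\le k$ with $\eps^2m\log m\to\sigma^2$. Projections do not increase total variation, so $\liminf\Delta_n\ge2\Phi(\sigma/2)-1$ for every $\sigma$. Thus $\Delta_n\to1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor} when $\eps\to0$]
The stated condition on $k$ is equivalent to $\sigma_n\to0$. It is sufficient because $\Delta_n^*\le\Delta_n$.

For the remaining claims, take $J$ as in~\eqref{tv} and write $P=P_J$. Let $P_o$ and $P_e$ be the laws of its odd and even coordinates, and put $P':=P_o\otimes P_e$. The odd and the even parts of $J$ contain no consecutive integers. For each of them Lemma~\ref{l3} reads $\log\Lambda\ge-o_P(1)$, so $\Et(1-\Lambda)_+\to0$. Hence $\dtv(P',Q_J)\to0$ and $\dtv(P,P')\to2\Phi(\sigma/2)-1$.

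Let $\mu=\mu_o\otimes\mu_e$ be any product law. The triangle inequality gives
\begin{equation}\label{three}
\dtv(P,P')\le\dtv(P,\mu)+\dtv(\mu_o,P_o)+\dtv(\mu_e,P_e)\le3\dtv(P,\mu).
\end{equation}
So $\Delta_n^*$ stays away from zero whenever $\sigma_n$ does.

Now put $\omega:=1-\dtv(P,P')$, and take a set $B$ with $P(B^c)+P'(B)=\omega$. For $K\ge1$, the Hahn decomposition gives a set $G_o$ such that $\mu_o\le KP_o$ on $G_o$ and $P_o(G_o^c)\le1/K$. Choose $G_e$ likewise. Testing on $B\cap(G_o\times G_e)$, we get
$$1-\dtv(P,\mu)\le2/K+K^2\omega.$$
If $\sigma_n\to\infty$, we may take $\sigma$ arbitrarily large, which makes $\lim\omega$ arbitrarily small. Thus $\limsup(1-\Delta_n^*)\le2/K$ for every $K$, and $\Delta_n^*\to1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop} when $\eps\to0$]
Let $a\in\R^k$ be deterministic, extended periodically, and put $\lambda:=\sum_{j=1}^ku(a_j)$. Fix $K>0$. If $\lambda\le K$, then all $a_j\ge L/2$. Apply (P) to the events $\{Y_i>a_i\}$, $1\le i\le Nk$. The first error term is at most $2\lambda^2/N$, and the second is $O(\eps\lambda)$ by~\eqref{gb}. Hence both $\P(\mathbf A\le a)$ and $\prod_jF^N(a_j)$ equal $e^{-\lambda}+o(1)$, uniformly over such $a$. If $\lambda>K$, both are at most $e^{-K}+o(1)$ by monotonicity. It remains to let $K\to\infty$.
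\end{proof}

\begin{proof}[\bf Proof of all three statements when $c_0\log n\le k=o(n)$]
Here $c_0>0$ is a constant. Since $\sigma_n\to\infty$, we must show that $\Delta_n\to1$, and that $\Delta_n^*$ and the supremum in Proposition~\ref{prop} stay away from zero. We work with $\mathbf M$ itself.

Let $I$ be the set of odd $j<k$ for which the classes $j$ and $j+1$ have the same number $N'$ of windows. Then $|I|\ge\lfloor k/2\rfloor-1$. For $j\in I$ the variables $M_j$ and $M_{j+1}$ have the same continuous law. Let $x_j$ be its median, and put
$$\mathcal C_j(t):=\{M_j>x_j+t/n,\ M_{j+1}\le x_j\}.$$
We will find $c=c(c_0)\in(0,1)$ such that, for large $n$, $j\in I$ and $0\le t\le k$,
\begin{align}
\P(M_j>x_j+t/n)\,\P(M_{j+1}\le x_j)&\ge\tfrac14e^{-(1-c)t},\label{low}\\
\P\bigl(\mathcal C_j(t),\ S\ge(1-c/3)n\bigr)&\le2e^{-(1-c/3)t}.\label{up}
\end{align}

For a large constant $C$ we have $\P(SM_j>Ck)\le n2^ke^{-Ck/2}\to0$. As $S/n\to1$ in probability, $x_j+t/n\le C'k/n$ for some constant $C'$. Let $\varphi$ be the beta density of $D_i$. Keeping the two last terms in $\P(D_i>x)=\sum_{\ell<k}\binom n\ell x^\ell(1-x)^{n-\ell}$, we get
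$$
\frac{\P(D_i>x)}{\varphi(x)}\ge\frac{1-x}n\Bigl(1+\frac{(k-1)(1-x)}{nx}\Bigr).
$$
Since $k=o(n)$, the hazard rate of $D_i$ on $(0,C'k/n]$ is therefore at most $(1-c)n$ for some $c\in(0,1)$. Condition on the position $i$ of the winner of class $j$, and on the proportions in which the spacings outside this window share the length $1-D_i$. Then $M_j$ is distributed as $D_i$ conditioned to exceed a certain level, and this conditioning does not increase the hazard rate. Averaging, we obtain $\P(M_j>x_j+t/n)\ge e^{-(1-c)t}\,\P(M_j>x_j)$, which gives~\eqref{low}.

For~\eqref{up}, let $A:=SM_{j+1}$ be the largest window of class $j+1$, and let $Y_i$ be a window of class $j$. As $A\ge Y_{i+1}$, the event $\{Y_i>A+s\}$ with $s\ge0$ forces $X_i>s$. The variable $A$ is non-decreasing in $X_i$, so the lack of memory of $X_i$ gives
$$\P(Y_i>A+s)\le e^{-s}\,\P(Y_i>A)\le e^{-s}/(N'-1).$$
The last step holds because $Y_i$ overlaps at most two windows of class $j+1$. Summing over $i$ yields $\P(SM_j-SM_{j+1}>s)\le2e^{-s}$, and~\eqref{up} follows.

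Take $t=(1+c)\log k$. Since $(1+c)(1-c/3)>1$, the event $\bigcup_{j\in I}\mathcal C_j(t)$ has probability $o(1)$ by~\eqref{up}. Under the product of the marginals, the events $\mathcal C_j(t)$, $j\in I$, are independent, and by~\eqref{low} each has probability at least $\frac14k^{c^2-1}$. So their union has probability $1-o(1)$, and $\Delta_n\to1$.

Finally, take a large fixed $t$ and any $j\in I$. By~\eqref{low} and~\eqref{up}, the probabilities of $\mathcal C_j(t)$ under the two laws differ by an amount bounded away from zero. This difference equals the difference of the two distribution functions of $(M_j,M_{j+1})$ at the point $(x_j+t/n,x_j)$, which proves the ``only if'' part of Proposition~\ref{prop}. Applying~\eqref{three} to this pair shows that $\liminf\Delta_n^*>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Antonik et al., 2013]{ABM}
Antonik, A., Berred, A., and Malov, S.~V. (2013). Coverage problem revisited. arXiv:1306.5069.

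\bibitem[Arratia et al., 1989]{AGG}
Arratia, R., Goldstein, L., and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.}, 17:9--25.

\bibitem[Chen and Shao, 2004]{CS}
Chen, L.~H.~Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. \emph{Ann. Probab.}, 32:1985--2028.

\bibitem[Deheuvels and Devroye, 1984]{DD}
Deheuvels, P. and Devroye, L. (1984). Strong laws for the maximal $k$-spacing when $k\le c\log n$. \emph{Z. Wahrsch. Verw. Gebiete}, 66:315--334.

\bibitem[Dembo and Karlin, 1992]{DK}
Dembo, A. and Karlin, S. (1992). Poisson approximations for $r$-scan processes. \emph{Ann. Appl. Probab.}, 2:329--357.

\bibitem[Esary et al., 1967]{EPW}
Esary, J.~D., Proschan, F., and Walkup, D.~W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.}, 38:1466--1474.

\bibitem[Falk et al., 2019]{FPR}
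Falk, M., Padoan, S.~A., and Rizzelli, S. (2019). Strong convergence of multivariate maxima. arXiv:1903.10596.

\bibitem[Fang and Siegmund, 2016]{FS}
Fang, X. and Siegmund, D. (2016). Poisson approximation for two scan statistics with rates of convergence. \emph{Ann. Appl. Probab.}, 26:2384--2418.

\bibitem[Hunter, 1976]{Hunter}
Hunter, D. (1976). An upper bound for the probability of a union. \emph{J. Appl. Probab.}, 13:597--603.

\bibitem[Mijatovi\'c and Vysotsky, 2016]{MV}
Mijatovi\'c, A. and Vysotsky, V. (2016). On the weak limit law of the maximal uniform $k$-spacing. \emph{Adv. Appl. Probab.}, 48(A):235--238.

\bibitem[Pyke, 1965]{Pyke}
Pyke, R. (1965). Spacings. \emph{J. Roy. Statist. Soc. Ser. B}, 27:395--449.

\bibitem[Stephenson and Tawn, 2005]{ST}
Stephenson, A. and Tawn, J. (2005). Exploiting occurrence times in likelihood inference for componentwise maxima. \emph{Biometrika}, 92:213--227.

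\bibitem[Tawn, 1988]{Tawn}
Tawn, J.~A. (1988). Bivariate extreme value theory: models and estimation. \emph{Biometrika}, 75:397--415.

\bibitem[Watson, 1954]{Watson}
Watson, G.~S. (1954). Extreme values in samples from $m$-dependent stationary stochastic processes. \emph{Ann. Math. Statist.}, 25:798--800.

\end{thebibliography}

\end{document}
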